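# Phase Localization: Exact Alignment of Planar Point Sets on a Polynomial Grid in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar Procrustes–Wasserstein alignment asks for the rotation and bijection that minimize the squared distance between two sets of $n$ points. Bhattacharjee, Campbell and Shome showed that $n(n-1)$ matchings suffice for all rotations and found them in $\mathcal O(n^5)$ arithmetic operations. For integer coordinates bounded by a polynomial in $n$, we find these matchings, and hence the exact optimum, in deterministic time $n^{2+o(1)}$. The exponent is optimal for listing the matchings. Under the Strong Exponential Time Hypothesis, it is also optimal for computing only the optimal value over rotations. The main tool is a localization theorem: the optimal matchings at the two ends of a range of angles identify a small set of points outside of which nothing changes in between. This reduces all rotations to assignment problems with $\mathcal O(n^2\log n)$ points in total. We solve each of them in almost linear time using planar separators and minimum-cost flow.

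## 1 Introduction

Comparing two shapes without known correspondences requires a pose and a matching. Procrustes–Wasserstein (PW) alignment optimizes both. We study its basic case: two planar sets of equal size, equal weights and squared Euclidean loss.

Zikan [2] solved this problem by sweeping the rotation angle, but gave no polynomial bound on the sweep. Bhattacharjee, Campbell and Shome [1] supplied one, answering a question of Rote. They associate a complex number with each matching and prove that the convex hull of these numbers, the *permutation polygon*, has at most $n(n-1)$ vertices. Their algorithm, Rubix, spends two assignment problems on each vertex and takes $\mathcal O(n^5)$ operations. A faster assignment solver cannot close the gap to the quadratic output size, since even linear time per query would leave a cubic algorithm.

We make the queries smaller. The vertex bound of [1] comes from a *phase* that increases whenever the optimal matching changes. We divide the increase over an interval of angles among the points. A point with the same partner at both ends receives an integer, its *index*, which depends only on the two end matchings. We prove that a point of index zero keeps its partner throughout the interval. Such points can be deleted, and the number that remain is at most proportional to the phase increase. Each level of a bisection over the angle therefore involves only $\mathcal O(n^2)$ points.

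We also make the queries faster. The reduced costs of a planar assignment problem are vertical distances between points and planes in $\mathbb R^3$. A network of nearly linear size represents all of them within a constant factor. Solving the flow problem on this network removes a constant fraction of the duality gap, and repeating the step gives the exact assignment.

**Contributions.** For integer coordinates bounded by a polynomial in $n$, we obtain the following.

1. The localization theorem reduces polygon reconstruction to assignment problems of total size $\mathcal O(n^2\log n)$ (Sections 5 and 7).
2. One planar assignment problem with squared loss and distinct points is solved exactly in time $n^{1+o(1)}$ (Section 6).
3. The polygon and a globally optimal alignment are computed in time $n^{2+o(1)}$ (Section 7).
4. An $\mathcal O(n^{2-\varepsilon})$ algorithm for the optimal value over rotations would refute the Strong Exponential Time Hypothesis (SETH) (Section 8).

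Larger integer coordinates cost a factor polynomial in their bit length. Proofs that are sketched in the text are given in full in the appendices.

## 2 Related Work

**Exact planar alignment.** Rubix [1] is the closest earlier work and the fastest exact algorithm we know. It applies the enumeration scheme of Eisner and Severance [3], with every query on the full input. The polygon, the phase and the jump formula are due to [1], and we use them as stated in Section 3. Soubrier et al. [4] give approximation algorithms for related alignment objectives in fixed dimension.

**Parametric optimization.** Gallo, Grigoriadis and Tarjan [5] speed up parametric maximum flow by contracting everything on which two end solutions agree. Their minimum cuts are nested, so agreement at the ends implies agreement in between. We follow this strategy. For matchings the implication is false, because a point can lose its partner and later regain it. The index detects this event.

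**Geometric assignment.** The best published exact bound we know for planar integer points under squared loss is $n^{3/2}$, up to factors $n^\delta$ and the bit length [6]. Lahn and Raghvendra [7] obtain a $(1+\varepsilon)$-approximation in time $\tilde{\mathcal O}(n^{5/4})$ for fixed $\varepsilon$. Our solver combines several known ideas:

- repeated approximation of reduced costs [8, 9];
- replacement of complete bipartite subgraphs by hubs [10], which Cabello et al. [11] combine with fast flow algorithms;
- dense tables across planar separators [12].

The additional step is Lemma 9, which shows that the reduced costs admit such a compression.

**Conditional lower bounds.** Bringmann et al. [13] prove a quadratic lower bound for the Earth Mover's distance under translation, using Orthogonal Vectors. As in their work, our transformation selects which vector gadgets meet. The gadgets themselves are specific to squared loss.

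## 3 Notation and Preliminaries

**Instances and matchings.** We identify $\mathbb R^2$ with $\mathbb C$, write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$, and take $\operatorname{Arg}$ in $(-\pi,\pi]$. An *instance* is a pair $a,b\in\mathbb C^n$. Indices of $a$ are *rows* and indices of $b$ are *columns*. The instance has *distinct points* if neither vector has a repeated entry.

A matching $\sigma\in S_n$ has *correlation* $z_\sigma=\sum_i a_ib_{\sigma(i)}$. It is *optimal at* a direction $u\ne0$ if it maximizes the *score* $\operatorname{Re}(\bar uz_\sigma)$. The permutation polygon is $\mathcal P(a,b)=\operatorname{conv}\{z_\sigma:\sigma\in S_n\}$. We write $P_\sigma$ for the permutation matrix and $d(\sigma,\tau)$ for the number of rows on which two matchings differ.

**Duality.** For scores $c_{ij}$, a dual solution $(f,g)$ is feasible if every *slack* $s_{ij}=f_i+g_j-c_{ij}$ is nonnegative. Pairs of slack zero are *tight*. Given an optimal dual solution, the optimal matchings or transport plans are those supported on tight pairs. By strict complementarity [14], some optimal dual solution is tight only on pairs used by optimal matchings.

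**The phase jump.** The *swap gain* of two rows is
$$\Delta z_{ik}(\sigma)=(a_i-a_k)(b_{\sigma(i)}-b_{\sigma(k)}).$$
If $\sigma$ is optimal at $u$, exchanging the two partners does not raise the score, so $\operatorname{Re}(\bar u\,\Delta z_{ik}(\sigma))\ge0$. An instance is *generic* if its $n!$ correlations are distinct and no three are collinear.

**Fact 1** ([1], genericity, cycle-transition and jump lemmas). *Generic instances are dense. In a generic instance, the optimal matching is unique except at finitely many unit directions. At each of these, exactly two matchings are optimal, and they differ by one cycle. If $u$ turns counterclockwise through such a direction and the optimum changes from $\sigma$ to $\tau$ along a cycle of $L$ rows, then*
$$\sum_{i<k}\Big(\operatorname{Arg}\big(\bar u\Delta z_{ik}(\tau)\big)-\operatorname{Arg}\big(\bar u\Delta z_{ik}(\sigma)\big)\Big)\ge\pi(L-1).$$

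The jump is stated in [1] for $n\ge3$. For $n=2$, the single argument changes from $-\pi/2$ to $\pi/2$.

**Algorithmic tools.** We count bit operations and use two further results.

**Fact 2** ([15], building on [16]). *In a network with $M$ arcs and integer demands, capacities and costs of at most $\beta$ bits, an integral minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\beta^{\mathcal O(1)}$.*

**Fact 3** ([17]). *Given a planar graph with $M$ vertices and nonnegative vertex weights, one can find in linear time a set of $\mathcal O(\sqrt M)$ vertices whose removal leaves two mutually nonadjacent parts, each with at most two thirds of the weight.*

The following standard tasks take $M\log^{\mathcal O(1)}M$ operations on inputs of size $M$ [18]: computing an upper envelope of planes, triangulating a plane straight-line graph, and answering $M$ planar point-location or four-dimensional orthogonal range-counting queries.

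## 4 Problem Formulation

For $x,y\in\mathbb C^n$, the squared PW distance over rotations is
$$\mathrm{PW}^2(x,y)=\min_{\theta,\ \sigma\in S_n}\frac1n\sum_i|x_i-e^{\mathrm i\theta}y_{\sigma(i)}|^2 .$$
Set $(a,b)=(\bar x,y)$. Expanding the square and optimizing the angle gives, as in [1],
$$n\,\mathrm{PW}^2(x,y)=\|x\|^2+\|y\|^2-2\max_\sigma|z_\sigma|.\tag{1}$$
The maximum is attained at a vertex of $\mathcal P(a,b)$. The optimal angle is $-\operatorname{Arg}z_\sigma$, or any angle if $z_\sigma=0$. For integer inputs, the matching and its integer correlation describe the optimum exactly.

A free translation is removed by centering both sets, and multiplication by $n$ then restores integrality. Reflections are handled by a second run with $\bar y$ in place of $y$.

It remains to find a matching for each vertex. Writing all of them out can take cubic space. We therefore say that an algorithm *reconstructs* the polygon if it outputs:

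- a sequence of matchings, each after the first given by its changes from the previous one;
- the vertices of the polygon, each with a position in the sequence at which it is attained.

## 5 A Localization Theorem

In this section, instances have distinct points and arbitrary complex coordinates. We work in the quarter turn
$$\mathcal U=\{u\ne0:|\operatorname{Arg}u|<\pi/4\}$$
and write $u<v$ if $\operatorname{Arg}u<\operatorname{Arg}v$. If $\sigma$ is optimal at some direction in $\mathcal U$, its swap gains are nonzero and satisfy
$$|\operatorname{Arg}\Delta z_{ik}(\sigma)|<3\pi/4.\tag{2}$$
For two such matchings, define the *weight*
$$W(\sigma,\tau)=\frac1\pi\sum_{i<k}\big(\operatorname{Arg}\Delta z_{ik}(\tau)-\operatorname{Arg}\Delta z_{ik}(\sigma)\big).$$
It is additive, $W(\sigma,\tau)=W(\sigma,\rho)+W(\rho,\tau)$, and (2) gives $W\le\frac34n(n-1)$. For a row $i$ with $\sigma(i)=\tau(i)$, define the *index*
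$$\iota_i=\frac1{2\pi}\sum_{k\ne i}\big(\operatorname{Arg}\Delta z_{ik}(\tau)-\operatorname{Arg}\Delta z_{ik}(\sigma)\big).$$
The index is an integer, because $\prod_{k\ne i}\Delta z_{ik}$ is the same for both matchings. A row is *inactive* if $\sigma(i)=\tau(i)$ and $\iota_i=0$, and *active* otherwise.

**Theorem 4** (localization). *In an instance with distinct points, let $\sigma$ and $\tau$ be the unique optimal matchings at directions $u<v$ in $\mathcal U$.*

*(i) If $\rho$ is the unique optimal matching at a direction between $u$ and $v$, then $\rho(i)=\sigma(i)$ for every inactive row $i$.*

*(ii) At most $2W(\sigma,\tau)$ rows are active. Deleting the inactive rows and their partners does not change $W(\sigma,\tau)$.*

The proof rests on one consequence of Fact 1: moving many rows requires a large weight. We apply it to an enlarged instance in which any movement of row $i$ forces many rows to move.

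### 5.1 Movement and Weight

**Lemma 5** (movement). *If $\sigma$ and $\tau$ are the unique optimal matchings at $u<v$ in $\mathcal U$, then $W(\sigma,\tau)\ge d(\sigma,\tau)/2$.*

*Proof.* Small perturbations preserve both unique optima, and $W(\sigma,\tau)$ is continuous in the instance by (2). We may therefore assume that the instance is generic. For a matching optimal at $w\in\mathcal U$, we have $\operatorname{Arg}(\bar w\Delta z_{ik})=\operatorname{Arg}\Delta z_{ik}-\operatorname{Arg}w$. By Fact 1, a transition that moves $L\ge2$ rows has weight at least $L-1\ge L/2$. Sum over the transitions between $u$ and $v$. ∎

The next lemma supplies unique optima without a genericity assumption.

**Lemma 6** (uniqueness). *If all matchings optimal at $u\in\mathcal U$ have the same correlation, then only one matching is optimal at $u$.*

*Proof sketch.* Otherwise some subinstance has exactly two optimal matchings, with equal correlations. A small perturbation can make either one precede the other, so Lemma 5 gives their weight both signs. See Appendix A.1. ∎

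### 5.2 The Replication Argument

*Proof sketch of Theorem 4.* Let $\sigma(i)=\tau(i)=j$. Replace $a_i$ and $b_j$ by $N+1$ copies each, spread along two short segments. At $u$ and at $v$ the copies are matched in order, and the weight becomes $W(\sigma,\tau)+2N\iota_i$. Lemma 5 then gives $\iota_i\ge0$.

Suppose that row $i$ loses its partner in between. For a suitable direction of the segments, the last row copy and the first column copy leave, and all other copies shift by one place. Lemma 5 now gives $W(\sigma,\tau)+2N\iota_i\ge(N+1)/2$ for every $N$, so $\iota_i>0$. This proves (i).

For (ii), the weight equals that of the moved rows alone plus twice the sum of the indices. Appendix A.2 gives the details. ∎

### 5.3 Computing the Indices

The indices involve quadratically many angles, but coarse information about each angle suffices.

**Lemma 7** (index computation). *Given $\sigma$ and $\tau$ on $m$ rows, all indices can be computed with $m\log^{\mathcal O(1)}m$ additions and comparisons.*

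*Proof.* Write the argument of $w\ne0$, modulo $2\pi$, as $\frac\pi4o(w)+r(w)$, with octant $o(w)\in\{0,\dots,7\}$ and remainder $r(w)\in[0,\pi/4)$. Then
$$\operatorname{Arg}\Delta z_{ik}(\sigma)=\tfrac\pi4e_{ik}(\sigma)+r(a_i-a_k)+r(b_{\sigma(i)}-b_{\sigma(k)}),$$
where the integer $e_{ik}(\sigma)$ is congruent modulo 8 to the sum of the two octants. By (2), it lies in $\{-4,\dots,3\}$, so the octants determine it.

If $\sigma(i)=\tau(i)$, the remainders have the same sum over $k$ for both matchings. Hence $\iota_i=\frac18\sum_{k\ne i}(e_{ik}(\tau)-e_{ik}(\sigma))$. Each octant is the intersection of two half-planes with fixed axis-parallel or diagonal boundaries. For each of the 64 pairs of octants, counting the corresponding rows $k$ is therefore a four-dimensional orthogonal range query. ∎

## 6 Assignment in Almost Linear Time

**Theorem 8.** *Let $x_1,\dots,x_m\in\mathbb Z^2$ be distinct and let $y_1,\dots,y_m\in\mathbb Z^2$. If all coordinates have at most $B\ge\log_2m$ bits, a matching that maximizes $\sum_i\langle x_i,y_{\sigma(i)}\rangle$ can be computed deterministically in time $m^{1+o(1)}B^{\mathcal O(1)}$.*

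For a feasible dual solution, put $h_i(y)=\langle x_i,y\rangle-f_i$. The slack $s_{ij}=g_j-h_i(y_j)$ is the height of the point $(y_j,g_j)$ above the plane $h_i$. Every point lies on or above every plane, and this makes the slack matrix compressible.

**Lemma 9** (slack network). *Let the points and a feasible dual solution be integral, with at most $\beta\ge\log_2m$ bits. Suppose that a square $D$ with $\beta$-bit integer corners contains every $y_j$ and, for each $i$, an interior point at which $h_i$ exceeds all other $h_k$. In time $m\beta^{\mathcal O(1)}$ one can build an acyclic network with $\mathcal O(m\log m)$ nodes, $m\beta^{\mathcal O(1)}$ arcs and nonnegative integer lengths. It has exactly one path from each row $i$ to each column $j$, and the length $\tilde s_{ij}$ of this path satisfies*
$$s_{ij}/16\le\tilde s_{ij}\le s_{ij}.$$

*Proof sketch.* A planar separator cuts the upper envelope of the planes along $\mathcal O(\sqrt m)$ edges. On either side, the planes at the cut dominate all planes from the other side. This groups the columns on one side, and the rows on the other, into $\sqrt m\,\beta^{\mathcal O(1)}$ classes with comparable slacks. We join all pairs of classes and recurse on both sides. See Appendix B.1. ∎

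*Proof sketch of Theorem 8.* A minimum-cost flow in the network solves the assignment problem for $\tilde s$. Its dual solution is feasible for $s$, and subtracting it removes at least one sixteenth of the duality gap. The new slacks have the same geometric form, so the step can be repeated. After $\mathcal O(B)$ rounds, integrality makes the matching optimal. Appendix B.2 gives the details, including the enforcement of the hypothesis of Lemma 9. ∎

## 7 The Alignment Algorithm

**Theorem 10.** *Let $a,b\in\mathbb C^n$ have integer real and imaginary parts of at most $B\ge\log_2n$ bits, with repeated points allowed. Then $\mathcal P(a,b)$ can be reconstructed deterministically in time $n^{2+o(1)}B^{\mathcal O(1)}$. The same bound holds for exact PW alignment of two such equally weighted point sets, with or without translations and reflections.*

### 7.1 Polygon Reconstruction

Assume first that $n\ge2$ and that the points are distinct. Let $H\ge2n\max_i|a_i|\max_j|b_j|$ be an integer of $\mathcal O(B)$ bits, and let $K$ be the least power of two above $2H^2$. We use the *grid directions*
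$$u_p=K+\mathrm ip,\qquad p\text{ odd},\quad|p|<K.$$
Algorithm 1 is started with the optimal matchings at $p=1-K$ and $p'=K-1$. Repeating it with $a$ multiplied by $-\mathrm i$, $-1$ and $\mathrm i$ covers the other three quarter turns.

**Algorithm 1.** $\mathrm{Refine}(p,\sigma;\,p',\tau)$, acting on the current subinstance.

1. If $\sigma=\tau$, return.
2. If $p'=p+2$, output the changes from $\sigma$ to $\tau$ and return.
3. Delete the inactive rows and their partners (Lemma 7).
4. Let $p''$ be an odd integer nearest to $(p+p')/2$. Compute the optimal matching $\rho$ of the remaining points at $u_{p''}$ (Theorem 8).
5. On the remaining points, call $\mathrm{Refine}(p,\sigma;\,p'',\rho)$ and then $\mathrm{Refine}(p'',\rho;\,p',\tau)$.

Deletions are local to each call. Step 4 has the form required by Theorem 8, since $\operatorname{Re}(\bar ua_ib_j)=\langle u\bar a_i,b_j\rangle$.

### 7.2 Correctness and Complexity

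*Proof of Theorem 10.* We treat distinct points here. Appendix C reduces the general case to this one.

*Grid optima are unique.* In any subinstance, a difference $w$ of two correlations is a Gaussian integer with $|w|\le H<K$. Suppose that the two scores tie at $u_p$, so that $K\operatorname{Re}w+p\operatorname{Im}w=0$. Since $p$ is odd, $K$ divides $\operatorname{Im}w$, which forces $w=0$. By Lemma 6, every subinstance has a unique optimum at every grid direction.

*The grid finds every vertex.* Two nonparallel integer vectors of length at most $H$ form an angle whose sine is at least $H^{-2}$. The directions that expose a given vertex therefore fill an angle of at least $H^{-2}$. Consecutive directions of the four grids differ by at most $2/K<H^{-2}$. Hence the correlations of the grid optima are exactly the vertices.

*Deletion is safe.* By Theorem 4(i), the pairs deleted in Step 3 belong to the optimum at every grid direction between $u_p$ and $u_{p'}$. The rest of that optimum is the optimum of the remaining points. By induction, the algorithm outputs all changes between consecutive grid optima, in order. Their correlations are updated as the changes are read.

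*Each level is small.* Give each call the weight $W(\sigma,\tau)$ of its subinstance. Weights are nonnegative by Lemma 5. Step 3 preserves the weight by Theorem 4(ii), and Step 5 divides it between the two children. The weights on one level thus sum to at most $\frac34n(n-1)$. By Theorem 4(ii), the assignment problems on one level have at most $\frac32n(n-1)$ rows in total. By Lemma 5, the same bound holds for the number of changes output.

There are $\mathcal O(\log K)=\mathcal O(B)$ levels, so all assignment problems together have $\mathcal O(n^2B)$ rows. A problem with $m\le n$ rows takes time $mn^{o(1)}B^{\mathcal O(1)}$, including Steps 1–3 of its two children. This proves the time bound. The claim about alignment follows from Section 4. ∎

## 8 A Matching Lower Bound

Reconstruction requires quadratic time because of its output. By the tightness proposition of [1], the polygon has $n(n-1)$ vertices whenever the $a_j$ are distinct reals and the differences of the $b_j$ are nonzero and pairwise nonparallel. This occurs on a polynomial grid. Take $a_j=j$ and $b_j=t_j+\mathrm it_j^2$ with $t_j=j+2nj^2$. The slope $t_j+t_l$ determines $j+l$ and $j^2+l^2$, and hence the pair $\{j,l\}$.

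Computing only the optimal value is conditionally as hard. In the *Orthogonal Vectors* problem, one is given two lists of $N$ vectors in $\{0,1\}^d$ and must decide whether a vector of the first list is orthogonal to a vector of the second. An algorithm with time $N^{2-\varepsilon}d^{\mathcal O(1)}$, for any $\varepsilon>0$, would refute SETH [19].

**Theorem 11.** *Let $0<\varepsilon<1$. Suppose that $\mathrm{PW}^2$ over rotations, with or without translations, can be computed in time $\mathcal O(n^{2-\varepsilon})$ for integer coordinates of magnitude $\mathcal O(n^{20})$. Then Orthogonal Vectors can be solved in time $\mathcal O((Nd)^{2-\varepsilon})$, and SETH fails.*

*Proof sketch.* We place one small gadget per vector at equally spaced positions on a large circle. Each of the $N$ cyclic shifts brings $N$ pairs of gadgets together, and every pair meets under some shift. Two gadgets that meet have two competitive matchings. The score of one is a sum of terms that each depend on a single gadget. The other is better exactly when the two vectors are orthogonal. See Appendix D. ∎

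## 9 Conclusion

For equally weighted planar point sets on a polynomial grid, exact alignment takes time $n^{2+o(1)}$. Under SETH, the exponent for rotations cannot be lowered. The phase of [1] bounds how often the optimal matching changes, and its restriction to a single row also shows where the changes can occur.

**Limitations.** The running time depends polynomially on the bit length, so we do not improve the $\mathcal O(n^5)$ bound of [1] for arbitrary real inputs. The flow algorithm and the logarithmic factors of Lemma 9 make the solver theoretical, and we report no experiments. The localization step is independent of the solver: with a cubic assignment routine, it gives $\mathcal O(n^4B)$ arithmetic operations. The lower bound for the optimal value is conditional and is proved for orientation-preserving motions.

**Open directions.** We do not know whether an almost quadratic bound holds independently of the bit length. Partial matching and three-dimensional rotation lie outside our argument, because Fact 1 does not cover them.

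# Appendices

**Guide to the appendices.** Appendix A proves uniqueness and localization. Appendix B constructs the assignment solver. Appendix C treats repeated points, and Appendix D proves the lower bound.

## A Proofs of the Localization Results

### A.1 Uniqueness

*Proof of Lemma 6.* Suppose that several matchings are optimal at $u$. Fix one of them, $\sigma$, and an optimal dual solution. Draw an arc from row $i$ to row $k\ne i$ when $(i,\sigma(k))$ is tight. A second optimal matching gives a directed cycle. Choose a shortest directed cycle; it has no further arcs among its rows.

The subinstance on these rows and their partners has exactly two optimal matchings: the restriction $\sigma'$ of $\sigma$, and the matching $\tau'$ obtained by switching the cycle. Switching the cycle in the full instance preserves optimality, so the hypothesis gives $z_{\sigma'}=z_{\tau'}$.

Choose $u_-<u<u_+$ in $\mathcal U$ so close that $\sigma'$ and $\tau'$ beat all other matchings of the subinstance at both directions. For a row $i$ of the cycle, $b_{\tau'(i)}\ne b_{\sigma'(i)}$. Moving $a_i$ can therefore make $z_{\tau'}-z_{\sigma'}$ any small complex number.

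Make it $\eta\,\mathrm iu$ with $\eta>0$ small. Then $\sigma'$ is the unique optimum at $u_-$ and $\tau'$ is the unique optimum at $u_+$. Lemma 5 and the limit $\eta\to0$ give $W(\sigma',\tau')\ge1$. The choice $-\eta\,\mathrm iu$ gives $W(\tau',\sigma')\ge1$ in the same way. These two weights sum to zero, a contradiction. ∎

### A.2 Localization

*Proof of Theorem 4.* Fix a row $i$ with $\sigma(i)=\tau(i)=j$.

**Step 1: Splitting a pair.** For an integer $N\ge1$, a unit complex number $\delta$ and a small $\eta>0$, the *split instance* replaces $a_i$ and $b_j$ by the copies
$$a_i+\eta t\bar\delta,\qquad b_j+\eta t\delta,\qquad t=0,\dots,N.$$
It has distinct points. The *heavy problem* is the transport problem on the original points in which row $i$ and column $j$ have mass $N+1$ and all other masses are one.

Merging the copies turns each matching of the split instance into an integral plan of the heavy problem, and every integral plan arises in this way. There are finitely many matchings. Thus, at a fixed direction and for small $\eta$, every optimal matching of the split instance merges to an optimal plan.

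**Step 2: Indices are nonnegative.** At $u$, take an optimal dual solution of the original instance whose tight pairs are exactly those of $\sigma$. Let $E$ be the matrix with a single one in position $(i,j)$. The plan $P_\sigma+NE$ is the only plan of the heavy problem supported on tight pairs, so it is the unique optimal plan.

A matching that merges to this plan permutes the copies, say by $t\mapsto t'$. Its score is a constant plus $\eta^2\operatorname{Re}(u)\sum_t tt'$. Since $\operatorname{Re}u>0$, the identity is the unique maximizer. Hence the split instance has a unique optimum $\sigma_N$ at $u$, which matches the copies in order. In the same way it has a unique optimum $\tau_N$ at $v$.

Pairs of copies contribute zero to $W(\sigma_N,\tau_N)$. In the limit, the pairs formed by one copy and the other rows contribute $2\iota_i$. One such contribution is already present in $W(\sigma,\tau)$, so
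$$\lim_{\eta\to0}W(\sigma_N,\tau_N)=W(\sigma,\tau)+2N\iota_i.\tag{A.1}$$
By Lemma 5 this is nonnegative for every $N$. Therefore $\iota_i\ge0$.

**Step 3: The first departure.** Suppose that the unique optimum $\rho$ at some intermediate direction has $\rho(i)\ne j$. We show that $\iota_i>0$. A small perturbation preserves the three unique optima and the integer $\iota_i$, so we may assume that the instance is generic.

Consider the first transition after $u$ at which row $i$ loses column $j$. Let it occur at direction $w_0$ and lead from $\sigma'$ to $\tau'$, with $\tau'(i)=l$ and $\tau'(k)=j$. Take an optimal dual solution at $w_0$ whose tight pairs are those of $\sigma'$ and $\tau'$. These pairs contain exactly one cycle. The optimal plans of the heavy problem at $w_0$ are therefore
$$P_{\sigma'}+NE+\lambda(P_{\tau'}-P_{\sigma'}),\qquad0\le\lambda\le1.$$
The bound $\lambda\le1$ holds because row $k$ has mass one. Fix a direction $w<v$ slightly beyond $w_0$. There $\tau'$ is optimal for the original instance, and $P_{\tau'}+NE$ is the unique optimal plan of the heavy problem.

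**Step 4: All copies shift.** A matching that merges to $P_{\tau'}+NE$ sends one row copy $t$ to column $l$ and sends row $k$ to one column copy $t'$. It pairs the remaining copies by a bijection $s\mapsto s'$. Put
$$p=\bar w(b_l-b_j),\qquad q=\bar w(a_i-a_k).$$
Expanding the products shows that its score at $w$ is a constant plus
$$\eta\big(t\operatorname{Re}(\bar\delta p)-t'\operatorname{Re}(\delta q)\big)+\eta^2\operatorname{Re}(w)\sum_{s\ne t}ss'.\tag{A.2}$$

We have $pq=\bar w\cdot\bar w\Delta z_{ik}(\tau')\ne0$. Optimality of $\tau'$ at $w\in\mathcal U$ gives $|\operatorname{Arg}(pq)|<3\pi/4$. Choose $\delta$ so that $\bar\delta p$ has argument $\frac12\operatorname{Arg}(pq)$. Then $\delta q$ has the same argument, and both have positive real part.

For small $\eta$, the unique maximizer of (A.2) has $t=N$, $t'=0$ and $s'=s+1$. Call this matching $\rho_N$. It differs from $\sigma_N$ on all $N+1$ row copies. Two applications of Lemma 5 give
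$$W(\sigma_N,\tau_N)=W(\sigma_N,\rho_N)+W(\rho_N,\tau_N)\ge(N+1)/2.$$
By (A.1), $W(\sigma,\tau)+2N\iota_i\ge(N+1)/2$ for every $N$. Hence $\iota_i>0$, which proves (i).

**Step 5: Counting active rows.** Let $A$ be the set of rows on which $\sigma$ and $\tau$ differ, so that $\sigma(A)=\tau(A)$. The two restrictions to $A$ are the unique optima of this subinstance at $u$ and $v$. By Lemma 5, their weight $W_A$ is at least $|A|/2$.

Pairs of rows outside $A$ contribute nothing to the weight or to any index. Consequently
$$W(\sigma,\tau)=W_A+2\sum_{i\notin A}\iota_i.$$
The indices are nonnegative integers, so at most $2W(\sigma,\tau)$ rows are active. Deleting the inactive rows changes neither $W_A$ nor any remaining index. This proves (ii). ∎

## B Proofs for the Assignment Solver

### B.1 The Slack Network

We begin with a grouping rule. Let $T$ be a triangle with vertices $v_1,v_2,v_3$, and let $h$ be an affine function that dominates a family $\mathcal H$ of affine functions on $T$. Consider a point $(y,g)$ with $y\in T$ and $g\ge h(y)$. Put $\lambda_0=g-h(y)$, and let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $y$. For every $h'\in\mathcal H$,
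$$g-h'(y)=\lambda_0+\sum_{r=1}^3\lambda_r\,(h-h')(v_r),\tag{A.3}$$
and all terms are nonnegative.

The *type* of the point records, for each $r$, either that $\lambda_r=0$ or the value $\lfloor\log_2\lambda_r\rfloor$. By (A.3), two points of one type have heights above each $h'\in\mathcal H$ that agree within a factor of two. If all data are rationals of $\mathcal O(\beta)$ bits, there are $\mathcal O(\beta^4)$ types per triangle.

*Proof of Lemma 9.* We recursively connect a set $I$ of rows to a set $J$ of columns. If $|I|$ is below a sufficiently large constant, we use direct arcs of length $s_{ij}$. Otherwise we proceed as follows.

**Step 1: Separating the envelope.** The function $\psi=\max_{i\in I}h_i$ divides $D$ into convex cells that meet face to face. By hypothesis, every row has a cell with nonempty interior. Triangulate the cells without adding vertices, which gives $\mathcal O(|I|)$ triangles. Assign each row to one triangle of its cell, and each column $j$ to a triangle containing $y_j$.

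The adjacency graph of the triangles is planar and has degree at most three. Apply Fact 3 with weight one on each triangle that carries a row, and add the separator to one part. This divides $D$ into two unions of triangles, $D_1$ and $D_2$, separated by $k=\mathcal O(\sqrt{|I|})$ *cut edges*. It also divides the rows into $I_1,I_2$, each of size at most $\frac34|I|$, and the columns into $J_1,J_2$.

We recurse on $(I_1,J_1)$ and $(I_2,J_2)$, recomputing the envelope in each call. The following steps connect $I_1$ to $J_2$, and the same construction connects $I_2$ to $J_1$.

**Step 2: Domination across the cut.** For each cut edge, choose a row whose cell contains it. Let $Z$ be the set of chosen rows and $\psi_Z=\max_{z\in Z}h_z$. We claim that
$$\psi_Z\ge h_i\quad\text{on }D_2,\qquad i\in I_1.\tag{A.4}$$

Let $y$ be interior to a triangle of $D_2$. Choose $y_0$ interior to the triangle of row $i$ so that the segment from $y_0$ to $y$ avoids all vertices. The segment meets a cut edge at a point $y'$, where $\psi(y')=h_z(y')$ for some $z\in Z$. The affine function $h_z-h_i$ is nonpositive at $y_0$ and nonnegative at $y'$. It is therefore nonnegative at $y$. Continuity gives (A.4).

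**Step 3: Grouping columns.** The cells of $\psi_Z$ in $D$ have $\mathcal O(k)$ edges. Each cut edge lies in one closed cell of $\psi_Z$, so it crosses none of these edges. The two sets of edges thus form a plane straight-line graph with $\mathcal O(k)$ vertices. Extend it to a triangulation of $D$.

Each new triangle lies in one cell of $\psi_Z$. It also lies in $D_1$ or in $D_2$, because its interior meets no cut edge. Place each column of $J_2$ in a new triangle contained in $D_2$.

On such a triangle, $\psi_Z$ is one plane $h_z$. This plane dominates $\{h_i:i\in I_1\}$ by (A.4), and feasibility gives $g_j\ge h_z(y_j)$. The grouping rule applies. It splits $J_2$ into $\mathcal O(k\beta^4)$ classes, within which the slacks to each row of $I_1$ agree within a factor of two. Choose a representative $j^*$ of each nonempty class.

**Step 4: Grouping rows.** Now exchange the roles of rows and columns. The slack $s_{ij^*}$ is the height of $(x_i,f_i)$ above the plane $x\mapsto\langle x,y_{j^*}\rangle-g_{j^*}$. Triangulate the upper envelope of these $\mathcal O(k\beta^4)$ planes over a square containing all $x_i$.

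The grouping rule splits $I_1$ into $\mathcal O(k\beta^8)$ classes, within which the slacks to each representative column agree within a factor of two. Choose a representative $i^*$ of each nonempty class. For a row $i$ and a column $j$ with representatives $i^*$ and $j^*$,
$$s_{i^*j^*}/4\le s_{ij}\le4s_{i^*j^*}.$$

**Step 5: The arcs.** Create a new node for each nonempty class. Join each row to its class, and each column class to its columns, by arcs of length zero. Join every row class to every column class by an arc of length $\lceil s_{i^*j^*}/4\rceil$. Since $s_{ij}$ is an integer, this length lies between $s_{ij}/16$ and $s_{ij}$.

Each row–column pair is handled in exactly one call, so it has exactly one path. A call creates $\mathcal O(|I|+|J|)$ nodes and $\mathcal O(|I|\beta^{12}+|J|)$ arcs, because $k^2=\mathcal O(|I|)$. The recursion has depth $\mathcal O(\log m)$, and the calls on one level have disjoint rows and columns.

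Every constructed vertex is determined by a constant number of input planes and sides of a square, so it has $\mathcal O(\beta)$ bits. The work consists of envelopes, separators, triangulations, point location and sorting. Its total is $m\beta^{\mathcal O(1)}$. ∎

### B.2 From Approximate Slacks to an Exact Assignment

*Proof of Theorem 8.* Assume $m\ge2$. Put $S=\sum_i|x_i|^2\ge1$ and multiply all $y_j$ by $\Lambda=256S$. Every score is now a multiple of $\Lambda$. We maintain integers $g_j$, initially zero. Each round has three steps.

**Step 1: Choosing the row variables.** Set
$$f_i=\max_j\big(\langle x_i,y_j\rangle-g_j\big)+|x_i|^2,\tag{A.5}$$
using an upper envelope and point location. The solution $(f,g)$ is feasible. If $j$ attains the maximum for row $i$, then at $y=y_j+2x_i$ we have, for $k\ne i$,
$$h_i(y)-h_k(y)\ge2\langle x_i-x_k,x_i\rangle-|x_i|^2+|x_k|^2=|x_i-x_k|^2>0.$$
Thus Lemma 9 applies with a square whose corners have $\mathcal O(B)$ bits. Let $G=\min_\sigma\sum_is_{i\sigma(i)}$. This is the duality gap: $\sum_if_i+\sum_jg_j$ minus the optimal score.

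**Step 2: Solving the network.** Give each row a unit supply, each column a unit demand and each arc capacity $m+1$. An integral minimum-cost flow decomposes into paths that form a matching $\tilde\sigma$ of minimum $\tilde s$-cost. This cost $\tilde G$ satisfies $G/16\le\tilde G\le G$.

We also need dual variables. The residual network has no negative cycle. Add a root with an arc of length zero to every node, and let $\phi$ be the distances from the root. A second use of Fact 2 computes them: send one unit from the root to every node, with capacities above the total demand. An optimal flow uses only arcs on shortest paths, so a search along its support recovers $\phi$.

No arc of the first flow is saturated. Hence $\phi(j)-\phi(i)\le\tilde s_{ij}\le s_{ij}$ for every row $i$ and column $j$. On the pairs of $\tilde\sigma$, the first inequality is an equality.

**Step 3: Updating.** The solution with entries $f_i+\phi(i)$ and $g_j-\phi(j)$ is feasible and has gap $G-\tilde G\le\frac{15}{16}G$. We keep its column variables. In the next round, (A.5) chooses the smallest feasible row variables and adds $S$ in total. The next gap is therefore at most $\frac{15}{16}G+S$.

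**Termination.** The initial gap $G_0$ is at most $2^{\mathcal O(B)}$. After $t$ rounds, the gap is at most $(15/16)^tG_0+16S$. After $\mathcal O(B)$ rounds it is at most $17S$.

The matching $\tilde\sigma$ of the following round has total slack at most $16\tilde G\le16G$. Its score is within $15G\le255S<\Lambda$ of the optimum. Since scores are multiples of $\Lambda$, it is optimal.

The network has $\mathcal O(m\log m)$ nodes, so each round adds $\mathcal O(\log m)$ bits to the numbers. All numbers therefore have $\mathcal O(B^2)$ bits, and each round takes time $m^{1+o(1)}B^{\mathcal O(1)}$. ∎

## C Repeated Points

Let $U\ge1$ be an integer of $\mathcal O(B)$ bits that bounds all $|a_k|$ and $|b_k|$. Define $K$ as in Section 7.1 with $H=2nU^2$. Put $\Lambda=20Kn^3U$ and
$$a'_k=\Lambda a_k+k,\qquad b'_k=\Lambda b_k+k.$$
This instance has distinct points and $\mathcal O(B)$-bit coordinates. Its correlations satisfy $|z'_\sigma-\Lambda^2z_\sigma|\le3\Lambda Un^3$.

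The angle argument of Section 7.2 does not use distinctness. Each vertex $z$ of $\mathcal P(a,b)$ is therefore exposed by a Gaussian integer $u$ with $|u|\le2K$. At $u$, every correlation other than $z$ has a score smaller by at least one. Since $\Lambda^2>2\cdot2K\cdot3\Lambda Un^3$, every optimal matching of $(a',b')$ at $u$ has original correlation $z$.

The sequence that reconstructs $\mathcal P(a',b')$ thus contains a matching for every vertex of $\mathcal P(a,b)$. We track the original correlations along its $\mathcal O(n^2)$ changes and take their convex hull. This completes the proof of Theorem 10. ∎

## D Proof of the Lower Bound

*Proof of Theorem 11.* Assume $N\ge2$ and $d\ge1$. Set
$$L=4(d+1),\qquad n=NL,\qquad\kappa=L^{-3},\qquad c=\cos(\pi/L),\qquad\gamma=2c\kappa^2\ge n^{-6}.$$

**Step 1: The gadgets.** Extend each vector $\alpha$ of the first list by $\alpha_0=1$, and each vector $\beta$ of the second by $\beta_0=-1$. For $r\in\mathbb Z_L$ and $0\le l\le d$, define the radii
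$$\mu_r=\begin{cases}1+\kappa\alpha_l,&r\equiv2l\pmod{L/2},\\1,&r\text{ odd},\end{cases}\qquad
\nu_r=\begin{cases}1-\kappa\beta_l,&r\equiv2l-1\pmod{L/2},\\1,&r\text{ even}.\end{cases}$$
The gadget of $\alpha$ consists of the points $\xi_r=\mu_re^{2r\pi\mathrm i/L}$. The gadget of $\beta$ consists of the points $\zeta_r=\nu_re^{(2r+1)\pi\mathrm i/L}$. The radii have period $L/2$, so each gadget sums to zero. All gadget points have modulus at most two.

**Step 2: Two gadgets.** We maximize $\sum_r\langle\xi_r,\zeta_{\sigma(r)}\rangle$. With all radii equal to one, exactly the matchings $r\mapsto r$ and $r\mapsto r-1$ are optimal. Every other matching loses at least
$$\cos(\pi/L)-\cos(3\pi/L)=2\sin(2\pi/L)\sin(\pi/L)\ge16/L^2.$$
The actual radii change each score by at most $3\kappa L=3/L^2$. One of these two matchings therefore remains optimal.

For every $r$, one of $\mu_r$ and $\nu_r$ equals one. The first matching thus has score $c\sum_r(\mu_r+\nu_r-1)$. The second exceeds it by
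$$c\sum_r(\mu_r-1)(\nu_{r-1}-1)=\gamma\Big(1-\sum_{l=1}^d\alpha_l\beta_l\Big).$$
The best score of the two gadgets is consequently
$$c\sum_r(\mu_r+\nu_r-1)+\gamma\cdot\mathbf 1[\text{the original vectors are orthogonal}].\tag{A.6}$$

**Step 3: The point sets.** Let $\omega=e^{2\pi\mathrm i/N}$ and $R=n^5$. The first set consists of the points $\omega^p(R+\xi)$, where $\xi$ runs through the gadget of the $p$th vector of the first list. The second set consists of the points $\omega^q(R+\zeta)$, defined in the same way from the second list. Both sets are centered and have $n$ points. A matched pair contributes
$$\omega^{q-p}\big(R^2+R\bar\xi+R\zeta+\bar\xi\zeta\big)$$
to the correlation. Define
$$T=nR^2+c\Big(\sum\mu+\sum\nu-n\Big)\ge nR^2,$$
where the sums run over all radii of all gadgets.

**Step 4: The largest correlation.** Call a matching *aligned* if $q-p$ has the same residue $k$ modulo $N$ for all its pairs. If a matching is not aligned, two of its factors $\omega^{q-p}$ differ, so
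$$\Big|\sum\omega^{q-p}\Big|\le n-2+2\cos(\pi/N)\le n-4/N^2.$$
Its correlation has modulus at most $nR^2-4R^2/N^2+8nR\le T$.

For an aligned matching the linear terms vanish, and
$$\omega^{-k}z_\sigma=nR^2+\sum\bar\xi\zeta.$$
The real part is at least $nR^2/2$, and the imaginary part has absolute value at most $4n$. The modulus therefore exceeds the real part by at most $16n/R^2=16n^{-9}$. By (A.6), the largest real part for shift $k$ is $T$ plus $\gamma$ times the number of orthogonal pairs with that shift. Hence
$$\max_\sigma|z_\sigma|\ \begin{cases}\ge T+n^{-6}&\text{if an orthogonal pair exists},\\\le T+16n^{-9}&\text{otherwise}.\end{cases}$$

**Step 5: Rounding.** Replace each coordinate by a multiple of $n^{-15}$ within distance $n^{-15}$. Every correlation changes by $\mathcal O(nRn^{-15})=\mathcal O(n^{-9})$, whether or not the rounded sets are centered again. For large $n$, the two cases remain separated by at least $n^{-6}/2$. Scaling by $n^{15}$ gives integer coordinates of magnitude $\mathcal O(n^{20})$.

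The points and a sufficiently accurate value of $T$ can be computed in time $n\log^{\mathcal O(1)}n$. By (1), the optimal alignment value determines $\max_\sigma|z_\sigma|$ and so decides the instance. Since $n=4N(d+1)$, the theorem follows. ∎
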